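# The Most Difficult Repeated Coordination Games with Many Players and Few Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated win-lose coordination games with up to $n$ players, each having at most a fixed number $m$ of choices. Kuusisto and Rönnholm determined the greatest optimal expected coordination times for two players and left the $n$-player case open. We show that for fixed $m$ the answer is governed by *teams*, the groups of players that the symmetries of a game keep together. Among games with no team of fewer than $s$ players, the greatest optimal expected time is $\Theta(\log\log n+\log n/\log s)$. If all players also look alike initially, it is $\Theta(\log\log n+\log n/\sqrt s)$. In the latter case we determine it up to an additive constant whenever $s\ge\log^2 n$. For example, $n$ identical players with two choices each need $\frac12\log_2\log_2 n+O(1)$ rounds to split in half. All constants may depend on $m$.

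## 1 Introduction

In a *win-lose coordination game* (WLC-game), the players choose simultaneously and either all win or all lose. In the repeated game they try again until they win, seeing all earlier choices. They have no common names for the choices or for each other, so their strategy, called a *protocol*, must respect the symmetries of the game. The aim is to minimize the *expected coordination time* (ECT).

For an example, suppose ten identical players must split evenly between two identical buses. A random first round may divide them as $7+3$. A second round may cut these groups into parts of sizes $4,3$ and $2,1$. The four parts now have different histories. As $4+1=3+2$, the players can win in the third round.

Kuusisto and Rönnholm [7] proved that every two-player game has an optimal ECT below $3$. They found the greatest value for each *size* $m$, the largest number of choices of a player. For $m\ne3$ it is attained by the *choice matching game*, where the players must pick the same one of $m$ options. They left the case of $n$ players open.

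With many players, choice matching is no longer difficult: its optimal ECT stays below $5$ (Example 3.3). We therefore ask what does make it difficult for many players to coordinate.

**Our contributions.** We answer this for games of any fixed size $m\ge2$. A *team* is a set of at least two players who can be mapped to each other by symmetries, such that every symmetry maps the set to itself or to a disjoint set. A game is *homogeneous* if its symmetries can map any player to any other. Logarithms have base $2$ unless indicated, and all implied constants depend only on $m$.

**Theorem.** *Fix $m\ge2$, and let $n\ge4$ and $2\le s\le n$. Among WLC-games of size $m$ with at most $n$ players and no team of fewer than $s$ players, the greatest optimal ECT is as follows.*

| Games | Greatest optimal ECT |
|---|---|
| all | $\Theta(\log\log n+\log n/\log s)$ |
| homogeneous | $\Theta(\log\log n+\log n/\sqrt s)$ |
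| homogeneous, when $s\ge\log^2n$ | $\max\{\log_{2m}\log n,\ \log_m\log(2n/s)\}+O(1)$ |

Thus a homogeneous game of fixed size can take much longer than $\log\log n$ rounds only if it has small teams, however complicated its winning condition is.

We also give games attaining each bound. In the last row there are two. In the *even split game*, exactly half of the players must say yes. In the *election game*, exactly one player of each team must say yes. Up to an additive constant, one of these is always the most difficult game in its class.

The theorem does not cover sizes growing with $n$. We make no claims about uniqueness of the protocols or the cost of computing their last move.

**Related work.** The model goes back to Crawford and Haller [3], and we use the formulation of [7]. Kramarz [6] studied many players trying to make the same choice. Goranko, Kuusisto and Rönnholm [5] studied when coordination can be guaranteed.

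The closest precedent for our doubly logarithmic bounds concerns a single game, the minority game. Dhar, Sasidevan and Chakrabarti [4] showed how to reduce an imbalance to about its square root in one round. This reaches a balanced split in about $\log\log n$ rounds; see also [8]. We use their step in Definition 5.3. Their players see only the attendance figures. With full histories, we show that the time can be halved but not reduced further. Our lower bound for splitting is in the spirit of the bound of Yao and Yao [10] for interpolation search.

The analysis of teams uses Scott's lemma [9] and an estimate of Babai and Cameron [1], which continues the work in [2] and relies on the classification of finite simple groups.

**Techniques used.** Random signals quickly destroy most symmetries. Those that remain permute interchangeable players, or interchangeable small units of players. Destroying these too would be slow. Instead, the players form groups whose sizes work like coins, so that any required number can be paid exactly. The base $2m$ arises from two simultaneous processes: each round halves the logarithm of the amount due and multiplies the number of available coins by $m$.

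## 2 Preliminaries

**Definition 2.1.** An $n$-player **WLC-game** is a structure $G=(A,C_1,\dots,C_n,W)$. The nonempty sets $C_i$ partition the finite set $A$ of **choices**, and $W\subseteq C_1\times\dots\times C_n$ is the set of **winning profiles**. Every choice occurs in some winning profile. The **size** of $G$ is $\max_i|C_i|$.

We identify a profile with its set of choices. A **renaming** of $G$ is a permutation of $A$ that permutes the sets $C_i$ and preserves $W$. We write $\Gamma$ for the group of renamings and $\Pi$ for the group it induces on the players.

**Definition 2.2.** The game is **homogeneous** if $\Pi$ is transitive. A **team** is a subset $B$ of a $\Pi$-orbit such that $|B|\ge2$ and, for every $g\in\Pi$, either $gB=B$ or $gB\cap B=\emptyset$.

So teams are the blocks of $\Pi$ other than singletons, and an entire orbit may be a team. We use the following known facts.

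**(F1)** (Scott [9, p. 328].) Let $\Lambda$ be a subgroup of a finite product of finite nonabelian simple groups that projects onto every factor. Then the factors can be partitioned so that $\Lambda$ is the direct product of one subgroup for each part, and this subgroup projects isomorphically onto every factor in its part.

**(F2)** (Babai and Cameron [1, Lemma 5.2].) There is $c>0$ with the following property for all large $d$. If a primitive group of degree $d$ does not contain the alternating group, then a uniformly random subset has a nontrivial setwise stabilizer with probability at most $2^{-c\sqrt d}$. The lemma is stated there for maximal such groups, and it passes to their subgroups.

**(F3)** Let $Z$ be a sum of independent $\{0,1\}$-valued variables, with mean $\nu$ and variance $v>0$. Then $\Pr(|Z-\nu|>\nu/3)\le2e^{-\nu/27}$, and $\Pr(Z=j)\le v^{-1/2}$ for every $j$. The first bound is Chernoff's. The second follows by Fourier inversion from $|\mathbb E e^{i\theta Z}|\le e^{-2v\theta^2/\pi^2}$ for $|\theta|\le\pi$.

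## 3 Repeated WLC-Games

**Definition 3.1.** A **stage** $S$ is a game together with the sequence of profiles played so far. A **protocol** gives each player, at each stage, a distribution over that player's choices. The players sample independently.

All protocols are required to be **structural**. This means that if a bijection $f$ between two stages preserves the partition into choice sets, the winning profiles and the profile of each round, then any choice and its image under $f$ get the same probability.

The **ECT** of a protocol in $G$ is the expected number of the first winning round. The **optimal ECT** is its infimum over all protocols.

To define a protocol for one game $G$, it suffices to give a $\Gamma$-invariant rule on its stages. The rule transfers to isomorphic games, and elsewhere the players may choose uniformly. For convenience, we let play continue after a win.

Let $\Gamma_S$ be the group of renamings that fix every profile played in $S$. A winning profile is **focal** at $S$ if $\Gamma_S$ fixes it.

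**Lemma 3.2.** *Any protocol can be modified so that the players win in the round following the first stage that has a focal profile.*

*Proof.* In each $\Gamma$-orbit of stages having a focal profile, select one stage $S$ and one focal profile $w$. At the stage $gS$, play $gw$. This is well defined because $\Gamma_S$ fixes $w$, and it is $\Gamma$-invariant. ∎

For upper bounds, we therefore only need to create a focal profile.

**Example 3.3.** In choice matching with $n$ players, let everyone choose randomly in the first round. In each later round, let each player depart from that first choice with probability $1/n$. With probability at least $1/e$ exactly one player departs. The winning profile through that player's first choice is then focal. So the optimal ECT is at most $2+e$.

## 4 Teams and Their Symmetries

In this section, $G$ has size at most $m$ and all its teams have at least seven players.

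In each orbit with more than one player, select a team of least size. Let $\mathcal B$ consist of these teams and their images under $\Pi$. By minimality, the stabilizer of $B\in\mathcal B$ acts primitively on $B$. Call $B$ **alternating** if this action contains $\mathrm{Alt}(B)$.

Let $\Pi_0$ consist of the elements of $\Pi$ that map each team of $\mathcal B$ to itself and fix all players of the non-alternating ones. It is a normal subgroup of $\Pi$.

**Lemma 4.1.** *The players moved by $\Pi_0$ can be partitioned into **arrays** with the following properties.*

1. *An array is a union of $\ell\ge1$ teams of $\mathcal B$ of a common size $d$. It is also partitioned into $d$ **units**, each having one player from each of these teams. The numbers $\ell$ and $d$ may depend on the array.*
2. *The group $\Pi$ maps units to units.*
3. *Every even permutation of the units of an array is induced by an element of $\Pi_0$ that fixes all players outside the array.*

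*Proof.* If $\Pi_0$ acts nontrivially on $B\in\mathcal B$, it induces a nontrivial normal subgroup of $\mathrm{Alt}(B)$ or $\mathrm{Sym}(B)$. Hence its commutator subgroup $\Lambda$ induces exactly $\mathrm{Alt}(B)$. Apply (F1) to $\Lambda$ and these teams, and let each array be the union of the teams in one part.

An isomorphism between alternating groups of degree at least seven is induced by a bijection of their domains. These bijections match up the teams of an array, giving units that satisfy 1 and 3. Two moved players lie in the same unit exactly when they have the same stabilizer in $\Lambda$. As $\Lambda$ is normal in $\Pi$, property 2 follows. ∎

A renaming that permutes some units may also disturb the choices of other players. We next show that this can be avoided.

**Definition 4.2.** A set $B$ of at least two players is **symmetric** if there are a set $\Omega$ and bijections $\phi_i:\Omega\to C_i$, for $i\in B$, with the following property. For every $\sigma\in\mathrm{Sym}(B)$, the map $\hat\sigma$ that sends $\phi_i(x)$ to $\phi_{\sigma(i)}(x)$ and fixes all other choices is a renaming.

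To **merge** a unit is to replace it by one player whose choices are the tuples of choices of its members.

**Lemma 4.3.** *If an array has $d\ge4m$ and $d>m^\ell$, then its units, once merged, form a symmetric set.*

*Proof.* Take a prime $p$ with $m<p<2m$. It is odd, so every $p$-cycle of units is induced by a renaming that fixes all players outside those $p$ units. Raise this renaming to a power that is divisible by $m!$ and congruent to $1$ modulo $p$. The result induces the same cycle and fixes all *choices* of the other players. Call it a *lift* of the cycle. From now on we work in the merged game.

Take lifts $g,f$ of two $p$-cycles having exactly one player $i$ in common. The commutator $\kappa_i=gfg^{-1}f^{-1}$ acts as
$$x\mapsto gx\mapsto fx\mapsto x\qquad(x\in C_i)$$
and fixes all other choices. So it has order three and cycles three players $i,a,b$.

For every other player $j$ of the array, conjugate $\kappa_i$ by a lift of a $p$-cycle that avoids $a,b$ and sends $i$ to $j$. This gives a renaming $\kappa_j$ of order three that cycles $j,a,b$, fixes the choices of everyone else, and agrees with $\kappa_i$ on $C_a$.

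Put $\Omega=C_a$. Let $\phi_a$ be the identity, let $\phi_b=\kappa_i|_\Omega$, and let $\phi_j=\kappa_j^2|_\Omega$ for all $j\neq a,b$. Then $\kappa_j=\widehat{(j\,a\,b)}$. These cycles generate the alternating group, so $\hat\sigma$ is a renaming for every even $\sigma$.

Finally, let $\sigma$ be odd and $w$ winning. Since $d>|\Omega|$, two players of the array use the same element of $\Omega$ in $w$. If $\tau$ is their transposition, then $\hat\sigma w=\widehat{\sigma\tau}w$, which is winning. ∎

Let $B$ be a symmetric set in any game. Let $\Delta_B$ be generated by the renamings that move only choices in $C_i\cup C_j$ for some $i,j\in B$. The **rows** of $B$ are the orbits of $\Delta_B$ on $\bigcup_{i\in B}C_i$. This definition does not involve the maps $\phi_i$, so every renaming $g$ maps the rows of $B$ to the rows of $gB$.

The rows can be described explicitly. For distinct $i,j\in B$, call a renaming *$(i,j)$-local* if it maps each of $C_i$ and $C_j$ to itself and fixes all other choices. Through $\phi_i$, these renamings induce a group $N\le\mathrm{Sym}(\Omega)$. Conjugation by the maps $\hat\sigma$ shows that $N$ does not depend on the ordered pair $(i,j)$.

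Each generator of $\Delta_B$ is $(i,j)$-local, possibly after composition with $\widehat{(i\,j)}$. Hence the rows are the sets $\bigcup_{i\in B}\phi_i(O)$, where $O$ is an orbit of $N$. In particular there are at most $|\Omega|$ rows, and each row meets each $C_i$ with $i\in B$.

**Lemma 4.4.** *Give each choice set of a game a linear order, and let $K$ be a group of renamings preserving these orders. Suppose that all players moved by $K$ lie in some given disjoint, $K$-invariant symmetric sets. Suppose there is a winning profile $w$ such that each of these sets $B$*

1. *contains a player $z_B$ fixed by $K$, and*
2. *can be partitioned into $K$-invariant sets $B_R$, one for each row $R$ of $B$, with $|B_R|=|w\cap R|$.*

*Then $K$ fixes a winning profile.*

*Proof.* If $K$ fixes a player, it fixes all that player's choices. Every row of $B$ contains a choice of $z_B$, so $K$ maps every row to itself. For $i\in B_R$, let $x_i$ be the least element of $C_i\cap R$. Then $gx_i=x_{g(i)}$ for all $g\in K$.

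Treat each $B$ in turn. After applying a suitable $\hat\sigma$ to $w$, we have $w_i\in R$ for all $i\in B_R$. For each $i\ne z_B$ in $B$, now apply an $(i,z_B)$-local renaming that sends $w_i$ to $x_i$.

The final profile is winning. It contains $x_i$ for every player $i$ moved by $K$, so $K$ fixes it. ∎

## 5 Protocols for Repeated WLC-Games

Players with only one choice can be deleted without changing the teams among the others. So we assume that everyone has at least two choices.

Our protocols begin with an **opening** of $m$ rounds, in which each player plays all of his choices in a uniformly random order. This orders each choice set. Afterwards, playing one's $a$-th choice is called *sending the letter $a$*. A player with nothing else to do sends the letter $1$.

At every later stage $S$, the group $\Gamma_S$ preserves these orders. It can map one player to another only if they have sent the same letters, and it is trivial if it fixes all players.

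A player with $m'$ choices can *announce* a random object with $J$ possible values in $\lceil\log_{m'}J\rceil$ rounds. He samples each letter conditionally on the preceding ones, so no private memory is needed.

The next lemma provides the coins. Call a partition of a $d$-element set **$M$-complete** if, for all nonnegative integers $k_1,\dots,k_M$ with sum $d$, its classes can be collected into $M$ sets of sizes $k_1,\dots,k_M$. For $M\ge2$, such a partition has a singleton class.

**Lemma 5.1.** *Let $d,h$ and $M\ge2$ be positive integers with $\log d\le h\le d/(1600M)$. There is a distribution $\mu_{d,h,M}$ on at most $2^{17}h$ **labels** with the following properties. Let $d$ individuals each draw a label from it and a uniform **tag** from a set of size $M^2$, all independently.*

1. *With probability at least $1-2^{-h}$, the partition by label and tag is $M$-complete.*
2. *The multiset of labels takes any given value with probability at most $2^{1-h}$.*

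*Proof.* Put $H=200h$ and $\nu_u=2^{-u}d/(4M)$. Choose $U$ with $H\le\nu_U<2H$. The assumptions give $1\le U\le h$. For each *level* $u=1,\dots,U$, take four labels of probability $2^{-u}/4$ each. Spread the remaining probability $2^{-U}$ evenly over $2^9H$ *rare* labels.

View tags as pairs in $\{1,\dots,M\}^2$. A *cell of level $u$* consists of the individuals with a given label of that level and a given first tag coordinate. There are $4M$ such cells, each of expected size $\nu_u$. A *rare cell* consists of the individuals with a given rare label and a given tag. It suffices to show that the partition into cells is $M$-complete.

Let $y$ be the number of individuals with a rare label. Its mean is $4M\nu_U$. By (F3), except with probability $2(4MU+1)e^{-H/27}$, both $y$ and the size of every cell of every level lie between $2/3$ and $4/3$ of their means.

Given such a $y$, reveal the rare cells of these $y$ individuals one at a time. Each enters an occupied cell with probability at most $y/(2^9HM^2)\le1/(48M)$. Put $r=\lceil y/(4M)\rceil\ge2H/3$. The probability of at least $r$ such repeats is at most
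$$\binom yr(48M)^{-r}\le(e/12)^r\le2^{-H}.$$
With fewer repeats, at most $y/(2M)$ individuals share a rare cell with someone, and there are at least $y/2$ singleton rare cells. Since $M\le d\le2^h$, the total failure probability is at most $2^{-h}$.

Now order the cells by increasing level, followed by the nonsingleton rare cells, followed by the singleton rare cells. Every cell before this last group is followed by at least $M$ times as many individuals as it contains:

- A cell of level $u$ has at most $\frac43\nu_u$ members. If $u<U$, the next level has at least $\frac43M\nu_u$ members. If $u=U$, there are at least $y/2\ge\frac43M\nu_U$ singletons.
- A nonsingleton rare cell has at most $y/(2M)$ members.

Place the cells in this order into $M$ boxes of capacities $k_1,\dots,k_M$. By the pigeonhole principle, some box always has room for the next cell. This proves 1.

For 2, arrange the rare labels in $2^8H$ pairs. We have $y\ge H$ except with probability $2e^{-H/27}$. Each of the first $H$ rare draws repeats a pair with probability at most $2^{-8}$. So at least half of them do so with probability at most $2^H2^{-4H}$. Hence at least $h$ pairs are used, except with probability $2^{-h}$.

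Condition on all labels, with each rare label replaced by its pair. The used pairs split independently between their two labels, and each takes any given split with probability at most $1/2$. This proves 2. ∎

Our first protocol applies to games with at most $n$ players whose teams all have at least $s$ players. Here $s$ is at least a sufficiently large constant $s_0(m)$. Call an array **thin** if $m^\ell\le d^{1/4}$, and **thick** otherwise. Lemma 4.3 applies to thin arrays, and every array with $\ell=1$ is thin.

**Definition 5.2.** For a player in a team of $\mathcal B$ of size $d$, put
$$h=\min\{\lceil8\log n\rceil,\lfloor d^{2/3}\rfloor\},\qquad k=\lceil8\log n/h\rceil .$$
Put $M=m^\ell$ if the player is in a thin array, and $M=m$ otherwise. Let $b$ be the least integer such that $cb\sqrt s\ge4\log n$, with $c$ from (F2), and $b\ell\ge4\log n$ for every thick array.

After the opening, the **small change protocol** SC repeats the following phase.

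1. Each such player announces $k$ independent draws. A draw consists of a label from $\mu_{d,h,M}$ and an independent uniform element of $\{1,\dots,m^2\}$.
2. When all have finished, each player sends $b$ fair bits.

The parameters satisfy the assumptions of Lemma 5.1. They are constant on each $\Pi$-orbit, so SC is structural.

Our second protocol is for homogeneous games of size $m$ with exactly $n$ players, where $n$ is large and $\mathcal B$ consists of $q\le n^{1/100}$ symmetric teams of size $d$. Put
$$t=\lceil\max\{\log_{2m}\log n,\ \log_m\log(2q)\}\rceil,\qquad\lambda=q\log n,$$
$$D=4\lambda^2n^{2^{-t}},\qquad h=\lceil\log(3mD)\rceil .$$
For large $n$ we have $1600h\le D\le n^{1/10}$. Also $m^t\ge\log(2q)$, $m^t\ge2^{-t}\log n$ and $m^{2t}\ge\log n$. These three inequalities give
$$h=O(m^t).\tag{1}$$

**Definition 5.3.** After the opening, the **volunteer protocol** VP repeats the following phase.

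1. Everyone sends a fair bit. Then everyone plays his least choice in a uniformly random row of his team. Order the teams by their numbers of ones, and order the rows of each team by the numbers of players who picked them. Let $(k_R)_R$ be the lexicographically least of the vectors $(|w\cap R|)_R$ with $w\in W$. In each team, the first row with the largest $k_R$ is the *default row*.

2. Each player joins the *reserve* of his team with probability $2mD/d$, and announces whether he did. The other players are *free*. Each non-default row $R$ gets the *deficit* $\delta_R=k_R$.

3. The following two processes run simultaneously in each team.
   - If the reserve has size $a$, each member announces a label from $\mu_{a,h,m}$ and a tag, as in Lemma 5.1.
   - For $t$ rounds, the free players volunteer for rows. If there are $v$ free players, each volunteers for $R$ with probability $(\delta_R-\lambda\sqrt{\delta_R})/v$ when $\delta_R>4\lambda^2$, and with probability zero otherwise. A player volunteers for at most one row, by sending its rank within the team. A free player who does not volunteer sends the rank of the default row. Volunteers cease to be free, and their number is subtracted from the deficit.

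The phase is abandoned if step 1 gives a tie, a reserve has size outside $[mD,3mD]$, or a deficit becomes negative.

Renamings preserve all the quantities used, so VP is structural. The default row has $k_R\ge d/m\ge3mD$, which is at least the size of the reserve. Therefore $v$ is always at least the sum of the team's deficits, and the volunteering probabilities sum to at most one.

## 6 Optimizing Expected Coordination Times

**Theorem 6.1.** *Let $n\ge4$ and $s\ge2$. Let $G$ have size $m$, at most $n$ players and no team of fewer than $s$ players. Then its optimal ECT is $O(\log\log n+\log n/\log s)$. If $G$ is homogeneous, its optimal ECT is at most*
$$\log_m\log n+O(1+\log n/\sqrt s).$$

*Proof.* If $s<s_0(m)$, let everyone send fair bits after the opening. Each run of $\lceil2\log n\rceil$ bits distinguishes all players with probability at least $1/2$. Then $\Gamma_S$ is trivial and every winning profile is focal. The resulting bound $O(\log n)$ suffices.

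Otherwise use SC. In one phase, each of the following events has probability at most $n^{-4}$.

- Two given teams of $\mathcal B$ in the same orbit have equal multisets of labels in all $k$ draws. By Lemma 5.1(2), the probability is at most $2^{(1-h)k}\le2^{-hk/2}$.
- For a given non-alternating team, each of the $b$ subsets marked by the bits has a nontrivial stabilizer in the group induced on the team. This is bounded by (F2).
- Two given units of a thick array send the same bits, member by member. The probability is $2^{-b\ell}$.
- For a given thin array, none of the $k$ draws partitions its units $M$-completely. Here the label of a unit is that of its member in one fixed team of the array. Its tag is the tuple of the $\ell$ uniform elements drawn by its members, which has $m^{2\ell}=M^2$ values. So Lemma 5.1(1) applies.

With probability at least $1-2n^{-2}$, none of these events occurs. Consider the stage $S$ at the end of such a phase.

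By the first two items, $\Gamma_S$ induces a subgroup of $\Pi_0$. By the third, it fixes all players of thick arrays. Now merge the units of the thin arrays. Order their choices lexicographically, using a fixed order of the teams in each array. The group $\Gamma_S$ acts on the merged game and preserves these orders.

Each thin array has become a symmetric set with at most $M$ rows, and it has an $M$-complete partition into $\Gamma_S$-invariant classes. This gives both conditions of Lemma 4.4, for any winning $w$. So $S$ has a focal profile.

It remains to bound the length of a phase. If $h=\lceil8\log n\rceil$, then $k=1$ and the announcement takes $O(\log\log n)$ rounds. In a homogeneous game everyone has $m$ choices, so it takes at most $\log_m\log n+O(1)$ rounds. If $h$ is smaller, the $k$ announcements take
$$O\big(d^{-2/3}\log d\,\log n\big)=O(\log n/\sqrt s)$$
rounds.

A thick array has $\ell>\log s/(4\log m)$, so $b=O(1+\log n/\log s)$. In a homogeneous game, the units of a thick array are teams by Lemma 4.1(2). Then $\ell\ge s$, and so $b=O(1+\log n/\sqrt s)$.

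The expected number of phases is $1+O(n^{-2})$, and Lemma 3.2 completes the proof. ∎

When there are very few teams, the players can do better.

**Theorem 6.2.** *Let $G$ be homogeneous of size $m$, with $n\ge2$ players. Suppose its smallest teams have $d=n/q$ players, where $q\le n^{1/100}$. Then its optimal ECT is at most*
$$\max\{\log_{2m}\log n,\ \log_m\log(2q)\}+O(1).$$
*If some smallest team is not symmetric, the optimal ECT is $O(1)$.*

*Proof.* By Theorem 6.1 we may assume that $n$ is large.

Suppose first that some smallest team is not symmetric, and form $\mathcal B$ from it. By Lemma 4.3 no array has $\ell=1$. So every unit, if there are any, is a team and has at least $d$ members.

After the opening, let everyone send fair bits. In a single round, with probability $1-o(1)$, the following all hold:

- the teams of $\mathcal B$ send different numbers of ones, by (F3) and $q^2d^{-1/2}=o(1)$;
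- every non-alternating team marks a subset with trivial stabilizer, by (F2);
- the units in each array send different tuples of bits, as $n^22^{-d}=o(1)$.

Then $\Gamma_S$ is trivial, which proves the bound $O(1)$.

Now suppose the teams are symmetric, and use VP. By (1), a phase has at most $t+O(1)$ rounds. We show that it creates a focal profile with probability $1-O(1/\log n)$, whatever happened before.

Two given teams tie in step 1 with probability $O(d^{-1/2})$, by (F3). The same holds for two rows of a team. Indeed, except with exponentially small probability, at least $d/m$ players pick one of the two rows, and these players split fairly between them. So step 1 fails with probability $O(q^2d^{-1/2})$. By Chebyshev's inequality, step 2 fails with probability $O(q/D)$.

Consider a row with deficit $\delta>4\lambda^2$. Its number of volunteers has mean $\delta-\lambda\sqrt\delta$ and variance at most $\delta$. Except with probability $\lambda^{-2}$, the new deficit $\delta'$ lies in $[0,2\lambda\sqrt\delta]$. That is,
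$$0\le\frac{\delta'}{4\lambda^2}\le\sqrt{\frac{\delta}{4\lambda^2}} .$$
Hence, except with probability $qmt\lambda^{-2}$, all deficits lie in $[0,D]$ after $t$ rounds. By Lemma 5.1, all reserves are partitioned $m$-completely, except with probability $q2^{-h}\le q/D$. The failure probabilities sum to $O(1/\log n)$.

If nothing fails, $\Gamma_S$ maps each team of $\mathcal B$ to itself. A team's deficits sum to at most $mD$, so its reserve classes can be used to pay every deficit exactly. Assign to each non-default row its volunteers and these reserve classes. Assign all other players to the default row.

The resulting sets are $\Gamma_S$-invariant and have sizes $k_R$. A singleton reserve class supplies a fixed player. Lemma 4.4 now gives a focal profile, so the ECT is at most
$$m+1+(t+O(1))(1+O(1/\log n))=t+O(1).\qquad∎$$

## 7 The Most Difficult Many-Player WLC-Games

Let $\mathcal F$ be a family of subsets of a finite set $V$. The game $G(\mathcal F,q)$ is played by $q$ disjoint copies of $V$. Each player has one choice meaning *yes* and $m-1$ choices meaning *no*. The players win if, in every copy, the set of those saying yes belongs to $\mathcal F$. In all our examples, every choice occurs in some winning profile.

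The **pattern** of a player records in which rounds he said yes and in which pairs of rounds he made the same choice. A pattern has at most $m$ possible successors, so there are at most $m^t$ patterns after $t$ rounds.

**Lemma 7.1.** *Let $\iota$ be an involution of one copy of $V$ that preserves $\mathcal F$ and the current patterns. Under any protocol, the next patterns of $i$ and $\iota(i)$ have the same distribution.*

*Proof.* For each swapped pair of players, take a bijection between their choice sets that preserves yes and matches their past choices. These bijections and their inverses, with the identity elsewhere, form an element of $\Gamma_S$. ∎

We begin with the **even split game**, where $q=1$, $|V|=n$, and $\mathcal F$ consists of the sets of size $k=\lfloor n/2\rfloor$. It is homogeneous, and its only team is the set of all players.

**Theorem 7.2.** *The optimal ECT of the even split game is $\log_{2m}\log n+O(1)$.*

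*Proof.* The upper bound is Theorem 6.2. For the lower bound, let $n$ be large and fix a protocol. Let $\delta_t$ be the distance from $k$ to the nearest size of a union of pattern classes after $t$ rounds. Then $\delta_0=k$, and a win in round $t$ forces $\delta_t=0$.

We claim that, given any stage with $\delta_t=\delta\ge1$, every real $y\ge1$ satisfies
$$\Pr(\delta_{t+1}<y)\le2^{m^{t+1}}\cdot\frac{9y}{\sqrt\delta}.\tag{2}$$

We may assume $y\le\delta/4$, since otherwise the bound exceeds one. Fix a set of patterns of length $t+1$, and let $Z$ count the players whose next pattern belongs to it. Then $Z$ is a sum of independent indicators. By Lemma 7.1, their means $p_i$ are constant on the current pattern classes. Let $v$ be the variance of $Z$.

If $v\ge\delta/8$, then (F3) gives
$$\Pr(|Z-k|<y)\le(2y+1)\sqrt{8/\delta}\le9y/\sqrt\delta.$$

If $v<\delta/8$, consider the players with $p_i>1/2$. They form a union of current classes, and their number differs from $\mathbb EZ$ by at most
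$$\sum_i\min\{p_i,1-p_i\}\le2v<\delta/4.$$
Hence $|\mathbb EZ-k|>3\delta/4$. Chebyshev's inequality gives $\Pr(|Z-k|<y)\le4v/\delta^2<9y/\sqrt\delta$. A union bound over all sets of patterns proves (2).

Now put $\tau=\lfloor\log_{2m}(\frac14\log k)\rfloor$, and define $y_t$ by
$$\log y_t=2^{-t}\log k-2m^t-2\tau .$$
Then $\delta_0\ge y_0$, and $y_t\ge1$ for $t\le\tau$. If $t<\tau$ and $\delta_t\ge y_t$, then (2) bounds the probability of $\delta_{t+1}<y_{t+1}$ by
$$9\cdot2^{m^t-m^{t+1}-\tau}\le9\cdot2^{-\tau}.$$
So the ECT is at least $\tau(1-9\tau2^{-\tau})=\tau-O(1)$. ∎

The remaining lower bounds use many copies, one of which is likely to be unlucky.

**Lemma 7.3.** *Let $q\ge4$.*

1. *If $|V|$ is even and all sets in $\mathcal F$ have odd size, then the optimal ECT of $G(\mathcal F,q)$ is at least $\log_m\log q-O(1)$.*
2. *Suppose a product $\iota$ of $u$ disjoint transpositions preserves $\mathcal F$ but fixes none of its members. Then the optimal ECT of $G(\mathcal F,q)$ is at least $\log q/(4u\log m)$.*

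*Proof.* In each case we define when a copy is *stuck*. All copies start stuck, and there has been no win as long as some copy has stayed stuck.

Suppose that, given any stage, a stuck copy stays stuck in round $j$ with probability at least $\rho_j$. The copies act independently given the stage. By randomly discarding stuck copies, we can make this probability exactly $\rho_j$. Hence
$$\Pr(\text{a win within }t\text{ rounds})\le(1-\rho_1\cdots\rho_t)^q.\tag{3}$$

For 1, call a copy stuck if all its pattern classes have even size. By Lemma 7.1, the members of a class choose among its successors with common probabilities $p_1,\dots,p_m$. If the class has even size $a$, all resulting parts are even with probability
$$2^{-m}\sum_{\varepsilon\in\{\pm1\}^m}(\varepsilon_1p_1+\dots+\varepsilon_mp_m)^a\ \ge\ 2^{1-m}.$$
So we may take $\rho_j=2^{-(m-1)m^{j-1}}$, and then $\rho_1\cdots\rho_t\ge2^{-m^t}$. For $t=\lfloor\log_m(\frac12\log q)\rfloor$, the bound (3) is at most $e^{-\sqrt q}$. The ECT is therefore at least $t(1-e^{-\sqrt q})=t-O(1)$.

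For 2, call a copy stuck if $\iota$ preserves its patterns. By Lemma 7.1, the two players of a swapped pair get the same next pattern with probability at least $1/m$. So we may take $\rho_j=m^{-u}$. For $t=\lfloor\log q/(2u\log m)\rfloor$, the bound (3) is at most $e^{-\sqrt q}<1/2$. The ECT is therefore at least $(t+1)/2$. ∎

We also need to control the teams of these games.

**Lemma 7.4.** *Let a group $P\le\mathrm{Sym}(V)$ preserve $\mathcal F$ and act primitively on each of its orbits, all of size $d\ge2$. Suppose no renaming of $G(\mathcal F,q)$ maps a player from one $P$-orbit of $V$ to a player from a different $P$-orbit of $V$. Then every team has at least $d$ players.*

*Proof.* The group $P$ acts by renamings on each copy separately. Take two players $i,j$ of a team. If they lie in the same copy, primitivity forces the team to contain their whole $P$-orbit. Otherwise the action of $P$ on the copy of $j$ fixes $i$, and hence preserves the team. The team then contains the $P$-orbit of $j$. ∎

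If $P$ is transitive, the assumption on renamings is vacuous and the game is homogeneous. We can now prove the theorem of the introduction.

**Theorem 7.5.** *Fix $m\ge2$, and let $n\ge4$ and $2\le s\le n$. Consider games of size $m$ with at most $n$ players and no team of fewer than $s$ players. Let $T$ be their greatest optimal ECT, and let $T_{\rm hom}$ be the greatest among the homogeneous ones. Then*

1. *$T=\Theta(\log\log n+\log n/\log s)$;*
2. *$T_{\rm hom}=\Theta(\log\log n+\log n/\sqrt s)$;*
3. *if $s\ge\log^2n$, then $T_{\rm hom}=\max\{\log_{2m}\log n,\ \log_m\log(2n/s)\}+O(1)$.*

*Proof.* Theorem 6.1 gives the upper bounds in 1 and 2. For 3, take a homogeneous game with $n'\le n$ players. We may assume $n'>1$, so $n'\ge s\ge4$. Let its smallest teams have $n'/q$ players, so that $q\le n/s$. If $q\le(n')^{1/100}$, apply Theorem 6.2. Otherwise Theorem 6.1 gives the bound
$$\log_m\log n'+O(1)\le\log_m\log(2q)+O(1).$$

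By Theorem 7.2, the even split game supplies the first term of each lower bound. We give a game for each second term. In each case we use $q=\lfloor n/|V|\rfloor$ copies.

*Election games, for 3.* We may assume $n/s\ge16$, since otherwise the second term is bounded. Let $|V|$ be the even one of $s$ and $s+1$, and let $\mathcal F$ consist of the singletons. Lemma 7.4 applies with $P=\mathrm{Sym}(V)$. As $q\ge n/(4s)$, Lemma 7.3(1) gives the bound $\log_m\log(2n/s)-O(1)$.

For 1 and 2 we may assume that $n$ is large and $s\le\sqrt n$, since otherwise the second terms are bounded. Both constructions below have $|V|=O(s\log s)$, so $q\ge n^{1/4}$.

*Cycle games, for 2.* Put $v=\lceil\sqrt{2s}\rceil+3\ge5$. Let $V$ be the edge set of the complete graph on $v$ vertices, and let $\mathcal F$ consist of its Hamiltonian cycles. The group $\mathrm{Sym}(v)$ is primitive on $V$, so the game is homogeneous and all teams have at least $\binom v2\ge s$ players.

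Exchanging two vertices induces $v-2$ disjoint transpositions of $V$. It fixes no Hamiltonian cycle, because a nontrivial automorphism of a cycle fixes at most two vertices. Lemma 7.3(2) gives the bound $\Omega(\log n/\sqrt s)$.

*Code games, for 1.* Put $\ell=\lceil\log s\rceil+8$. Let $X$ be the family of sets $\{i,j\}\subseteq\{1,\dots,\ell\}$ with $i+j>\ell$, allowing $i=j$. Each $j$ lies in exactly $j$ of these sets, so
$$2\ell<\ell(\ell+1)/4\le|X|\le\ell^2\le2^{\ell-1}.$$
Let $\mathcal C$ consist of all other subsets of $\{1,\dots,\ell\}$, and put $d=|\mathcal C|\ge2^{\ell-1}\ge s$.

Let $V=\{1,\dots,d\}\times\{1,\dots,\ell\}$. A set $F$ belongs to $\mathcal F$ if its $d$ sections $\{j:(x,j)\in F\}$ list the members of $\mathcal C$ in some order. The group $P=\mathrm{Sym}(d)$ acts on the first coordinate and preserves $\mathcal F$.

The player $(x,j)$ says yes in a fraction $(2^{\ell-1}-j)/d$ of the winning profiles. This fraction lies strictly between $1/2$ and $1$. It is therefore the frequency of that player's most frequent choice, which renamings preserve. So renamings preserve $j$, and Lemma 7.4 shows that all teams have at least $d\ge s$ players.

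Exchanging $x=1$ and $x=2$ induces $\ell$ disjoint transpositions. It fixes no member of $\mathcal F$, since the sections are distinct. Lemma 7.3(2) gives the bound $\Omega(\log n/\log s)$. ∎

## 8 Conclusion

For every fixed game size, we determined the order of the greatest optimal ECT in terms of the number of players and a lower bound on team size. For homogeneous games whose teams have at least $\log^2n$ players, we determined it up to an additive constant. In that range, even splits and simultaneous elections take over the role that choice matching has for two players.

The corresponding classification for game sizes that grow with $n$ is not settled here. Neither are the leading constants in parts 1 and 2 of Theorem 7.5 in general, nor the analogous classification of guaranteed coordination times.
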